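# Which Sequential Sampling Problems Are as Easy as Multiple Comparisons with a Control? Two Dichotomies

Claude

*Autonomous unpublished manuscript*

We ask which terminal decisions share the tractability of Bayesian multiple comparisons with a control. Alternatives are independent, and each sampling model may be any finite tree of observations. We prove two dichotomies.

The first is structural. A problem is either solved by an index policy or *universal*: the environments in which one alternative should be sampled can form any prescribed pattern. With sampling costs and a geometric or infinite horizon, an index policy exists exactly when the terminal value is additive. Without costs, suppose that every alternative is always worth learning about and that the horizon has finite mean and can exceed one. Then an index policy exists exactly when the horizon is geometric and the terminal value is weighted additive or multiplicative.

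The second is computational. Fix a finite library of finite, rational decision problems, and consider weighted sums of its members, with sampling costs and an infinite horizon. Deciding whether to sample takes polynomial time if every member is additive, and is PSPACE-complete otherwise.

*Key words:* multiple comparisons with a control; sequential experimental design; Gittins index; dichotomy theorem; computational complexity.

## 1. Introduction

We study the allocation of samples among independent alternatives ahead of a terminal decision. Xie and Frazier (2013) solved this problem for multiple comparisons with a control (MCC), where the payoff is the number of alternatives placed on the correct side of a known threshold. They showed that the Bayes-optimal policy can be computed one alternative at a time. They also observed that few problems in sequential design are known to admit such a solution. Our aim is to determine which ones do.

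Three examples illustrate the question.

- A regulator wants the whole list of acceptable systems to be correct, and so maximizes the probability of making no error.
- A planner will tolerate one misclassification, but not two.
- A firm must choose between two designs in each of many markets, and each design competes in several markets.

With a geometric horizon and no sampling costs, the first problem has an optimal index policy. With three or more alternatives the second has none, even if the indices may depend on all current posteriors. With sampling costs and an infinite horizon, the third is PSPACE-complete.

These facts follow from general classifications. Theorems 1 and 2 identify the terminal values for which an index policy is optimal under all finite sampling models, and show that all others are universal. Theorem 1 needs a nondegeneracy assumption, stated below. Theorem 3 shows that every non-additive decision problem, used as a building block, produces a PSPACE-complete sampling problem. In the presence of costs, therefore, the additivity exploited by Xie and Frazier is necessary in both senses.

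Index theory begins with Gittins and Jones (1974); Scully and Terenin (2025) give a recent survey. Nash (1980) extended it to multiplicatively separable rewards, and the sufficiency half of Theorem 1 is essentially his theorem. Converses are known in particular settings. Rothkopf and Smith (1984) characterize the delay costs that admit priority rules in scheduling. Berry and Fristedt (1985) show that geometric discounting is necessary among regular discount sequences. Closest to our question, Olszewski and Weber (2015) study which utilities admit a generalized Pandora rule in search. Banks and Sundaram (1994), Doval (2018) and Lizzeri et al. (2024) rule out indices in specific models. Our Proposition 2 is an analogue, for values of information, of the additive-or-multiplicative utility theorem of Keeney (1974).

Hardness is also known for particular models. Restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis 1999), and search with nonobligatory inspection is NP-hard (Fu et al. 2023). Work on fixed budgets has concentrated on bounds and approximations (Hu and Frazier 2016, Guha 2026). The library formulation of Theorem 3 is borrowed from constraint satisfaction (Schaefer 1978, Thapper and Živný 2016).

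In contrast with this work, we treat the terminal decision itself as the object to be classified, and show that no intermediate case occurs. To our knowledge, neither dichotomy was known.

Section 2 gives the model. Section 3 contains the structural dichotomy and Section 4 the computational one. Section 5 specializes to multiple comparisons and to ranking and selection. Proofs follow the references.

## 2. Problem Formulation

There are $k\ge2$ alternatives with independent unknown parameters $\theta_x$. Fix a reference prior $\pi_x$ for each. Let $\mathcal P_x$ be the set of beliefs whose density with respect to $\pi_x$ is bounded and bounded away from zero. For a finite parameter set we take $\pi_x$ to have full support, so that $\mathcal P_x$ is the open simplex.

When sampling ends, we choose an action $a$ and receive $u(a,\theta)$. We assume that the functions $|u(a,\cdot)|$ are dominated by a single function that is integrable under the reference priors. The *terminal value* at beliefs $\mathbf p=(p_1,\dots,p_k)$ is
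$$U(\mathbf p)=\sup_a\mathbb E_{\mathbf p}\,u(a,\theta).$$
It is convex in each $p_x$. For MCC with thresholds $d_x$, it is $\sum_xh(P_x)$, where $P_x=p_x\{\theta_x\ge d_x\}$ and $h(P)=\max\{P,1-P\}$.

A *simulator* for $x$ is a finite rooted tree with transition probabilities. Its nodes carry beliefs in $\mathcal P_x$, and the belief at each internal node is the mean of those at its children. Sampling $x$ moves it to a random child. At a leaf, $x$ is exhausted. By Bayes' rule, each such tree describes a finite sequence of finite-valued observations. Remark 1 relates these trees to i.i.d. sampling.

An *experiment* $L$ is a simulator of depth one, and its *base* is the belief at its root. For a function $f$ of the belief, let $Lf$ be the mean of $f$ over the children minus $f$ at the base. Thus $LU(\mathbf p)\ge0$ is the *gain* from $L$ at beliefs $\mathbf p$. A state $\mathbf s$ lists the current nodes, and $R_x(\mathbf s)$ is the gain from the next sample of $x$.

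Sampling is cut off at an independent horizon $T\ge1$. Put $w_n=\mathbb P\{T\ge n\}$. By the telescoping argument of Xie and Frazier, a policy that samples $x_1,\dots,x_\tau$ improves on deciding immediately by the *net value*
$$\mathbb E\sum_{n=1}^{\tau}w_n\big[R_{x_n}(\mathbf S_{n-1})-c_{x_n}\big],$$
where $c_x$ is the cost per sample. We consider two regimes.

- **Without costs.** Here $c_x=0$, $\mathbb ET<\infty$ and $w_2>0$. Sampling continues until the horizon or until every alternative is exhausted. The horizon is *geometric* if $w_n=\alpha^{n-1}$ with $0<\alpha<1$.
- **With costs.** Each simulator includes a cost $c_x>0$, we may stop at any time, and $w_n=\alpha^{n-1}$ with $0<\alpha\le1$.

A *problem* consists of $U$, a regime and a horizon distribution.

**Definition 1.** A problem is *indexable* if each alternative can be given an index, depending only on its own simulator and node, such that for all simulators it is optimal to sample any unexhausted alternative of largest index. With costs, the rule stops when no index is positive.

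An *environment* for alternative $z$ is a choice of simulators for the other alternatives.

**Definition 2.** A problem is *universal* if there are an alternative $z$ and initial beliefs $\mathbf p$ with the following property. For every $n$ there are $n$ environments such that, for every $S\subseteq\{1,\dots,n\}$, some simulator for $z$ makes sampling $z$

- the unique optimal first decision in the environments in $S$, and
- suboptimal in the remaining environments.

All of these simulators start from $\mathbf p$.

Universality excludes much more than scalar indices.

**Proposition 1.** *Fix $d$ and $r$. Suppose that $z$ reports a vector in $\mathbb R^d$, computed in any way from its simulator and all current beliefs. Suppose that a rule decides whether to sample $z$ from the signs of $r$ polynomials of degree at most $r$ in this vector. The polynomials, and the use made of their signs, may depend arbitrarily on the environment. In a universal problem no such rule is always optimal. In particular, a universal problem is not indexable.*

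## 3. The Indexable Problems

A function $M(\mathbf p)$ is *multi-affine* if it is affine in each $p_x$. Adding such a function to $U$ changes no gain. With $M$ multi-affine, we call $U$

- *additive* if $U=M+\sum_xh_x(p_x)$;
- *weighted additive* if $U=M+\sum_xh_x(p_x)\prod_{y\ne x}g_y(p_y)$, with each $g_y$ positive and affine;
- *multiplicative* if $U=M+\gamma^{-1}\prod_xg_x(p_x)$, with each $g_x$ positive and $\gamma\ne0$.

### 3.1. Random Horizon Without Sampling Costs

In this subsection we assume that each alternative is worth learning about, whatever is believed about the others.

**Assumption 1.** For every $x$ and every $\mathbf p_{-x}$, the function $U(\cdot,\mathbf p_{-x})$ is not affine on $\mathcal P_x$.

The decisive question is whether news about one alternative can change the relative worth of experiments on the others.

**Proposition 2.** *Under Assumption 1, the following are equivalent.*

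*(i) Let $\mathbf p,\mathbf p'$ differ only in coordinate $z$. Let $L,L'$ be experiments on alternatives $x,y\ne z$, based at $p_x,p_y$, where $x=y$ is allowed. Then*
$$LU(\mathbf p)\,L'U(\mathbf p')=LU(\mathbf p')\,L'U(\mathbf p).\tag{1}$$

*(ii) There are functions $h_x$, positive functions $g_x$ and a constant $\gamma$ such that, for every $x$ and every experiment $L$ on $x$,*
$$LU=(Lh_x)\prod_{y\ne x}g_y,\qquad Lg_x=\gamma\,Lh_x.\tag{2}$$

*(iii) $U$ is weighted additive or multiplicative.*

When (2) holds, let $r_x(s)$ be the expected increment of $h_x$ from node $s$. Define
$$\nu_x(s)=\sup_{\tau\ge1}\frac{\mathbb E\sum_{m<\tau}\alpha^mr_x(s_m)}{\mathbb E\sum_{m<\tau}\alpha^mg_x(s_m)},\tag{3}$$
where $s_0=s,s_1,\dots$ are the nodes of $x$ and the stopping time $\tau$ does not pass a leaf.

**Proposition 3.** *If (2) holds and the horizon is geometric, then sampling any alternative of largest index (3) is optimal.*

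The next two results show that any departure from these hypotheses can be amplified into universality.

**Proposition 4.** *Under Assumption 1, if the horizon is geometric and (1) fails somewhere, then the problem is universal.*

**Proposition 5.** *Under Assumption 1, if the horizon is not geometric, then the problem is universal.*

Propositions 1–5 together give the classification.

**Theorem 1.** *Consider the regime without costs, under Assumption 1. The problem is indexable if and only if the horizon is geometric and $U$ is weighted additive or multiplicative. In every other case it is universal.*

### 3.2. Strictly Positive Sampling Costs

Costs fix the scale on which gains are measured, and this removes the weighted and multiplicative families. No nondegeneracy assumption is needed.

**Theorem 2.** *In the regime with costs, for every $\alpha\in(0,1]$, the problem is indexable if $U$ is additive and universal otherwise.*

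## 4. Computational Complexity

We now let the number of alternatives grow. A *library* $\Gamma$ is a finite set of decision problems, each with finitely many alternatives, parameter values and actions, and with rational utilities.

An instance of SAMPLE($\Gamma$) lists alternatives with explicit rational simulators and positive rational costs. It also lists *terms*. Each term applies a member of $\Gamma$ to a tuple of distinct alternatives, and has its own terminal action and a positive rational weight. The total utility is the weighted sum of the terms. Numbers are written in binary and $T=\infty$. The question is whether the optimal net value is positive.

MCC with finitely many parameter values corresponds to a library whose members each involve one alternative. The third example of the introduction corresponds to the library whose only member is "choose the better of two."

**Theorem 3.** *If every member of $\Gamma$ has an additive terminal value, then the optimal net value and an optimal policy can be computed in polynomial time. Otherwise SAMPLE($\Gamma$) is PSPACE-complete, even when each alternative can be sampled at most once.*

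In the second case, unless P = PSPACE, no polynomial-time algorithm approximates the optimal net value within any multiplicative factor.

The proof has three stages. Any non-additive member can be used to build an option on a positively weighted sum of independent signals. Such options can force the signals to be sampled in a fixed order. The remaining decisions, whether to continue or quit, then evaluate a quantified Boolean formula.

## 5. Specialization to Multiple Comparisons and to Ranking and Selection

Suppose that each reference prior gives positive probability to both sides of its threshold. Let $\ell(j)$ be the loss from $j$ misclassifications, where $\ell$ is nondecreasing and nonconstant on $\{0,\dots,k\}$.

**Corollary 1.** *Without costs and with a geometric horizon, this problem is indexable if and only if there are $a,b\ge0$ with*
$$\ell(j+1)-\ell(j)=a^{k-1-j}b^j,\qquad 0\le j<k,$$
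*where $0^0=1$. Otherwise it is universal. With a deterministic budget of at least two, it is universal for every such $\ell$.*

The case $a=b$ is the problem of Xie and Frazier. The case $b=0$ is the familywise error probability. The probability of making two or more errors is not of this form when $k\ge3$.

The familywise criterion can also be solved in the sampling models of Xie and Frazier. Only the denominator of their index changes.

**Corollary 2.** *Consider beta–Bernoulli or normal–normal sampling, a geometric horizon and no costs. The probability that all $k$ classifications are correct is maximized by a policy that always samples an alternative of largest index (3), with $g_x=h_x=h(P_x)$.*

Finally, we treat the problem with which Xie and Frazier contrasted their own.

**Corollary 3.** *Let $U=\max_x\mathbb E_{p_x}\theta_x$, with normal reference priors. For every $k\ge2$, this ranking and selection problem is universal in both regimes.*

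## 6. Conclusions

With sampling costs, additive terminal values are the only indexable ones. Unless P = PSPACE, they also form the only tractable libraries. Without costs, and under Assumption 1, the indexable class grows by the weighted additive and multiplicative values, and only under a geometric horizon.

The negative results have limits. They range over all finite simulators, so they do not exclude special solutions within one parametric model. The differences in value that they exhibit can be small, so they do not exclude good additive approximations. Theorem 3 allows arbitrary overlaps among the terms, and does not classify fixed patterns such as comparisons with a single unknown control.

# Mathematical Proofs

Throughout, $V$ is the optimal net value from a state, $Q_x$ is the optimal net value when $x$ is sampled first, and $\Delta_x=V-Q_x$. In each construction, alternatives that are not mentioned have one-node simulators.

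## EC.1. Proof of Proposition 1

For fixed $d$ and $r$, any $m$ polynomials of degree at most $r$ on $\mathbb R^d$ realize $O(m^d)$ sign vectors (Pollack and Roy 1993). Given $n$ environments, the set of those in which the rule samples $z$ therefore takes $O(n^d)$ values as the simulator of $z$ varies. Universality requires $2^n$ values. An index rule that breaks ties against $z$ is the case $d=r=1$. ∎

## EC.2. Proof of Proposition 2

### EC.2.1. Preparatory Material

If $q,q'\in\mathcal P_x$, then for all small $\rho>0$,
$$q=\rho q'+(1-\rho)\bar q\quad\text{for some }\bar q\in\mathcal P_x.\tag{EC.1}$$

**Lemma EC.1.** *If $Lf=0$ for all experiments with one given base $q$, then $f$ is affine.*

*Proof.* Let $L'$ have any base $q'$. Compare the two-point experiment (EC.1) with the experiment in which its outcome $q'$ is split further by $L'$. Their increments of $f$ differ by $\rho L'f$. Hence $L'f=0$ for every $L'$, which means that $f$ is affine. ∎

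Experiments with a common base can be mixed, and gains are linear under mixing. By Assumption 1 and the lemma, at every base there is therefore an experiment whose gain is positive at any finitely many prescribed values of $\mathbf p_{-x}$.

### EC.2.2. Main Proof

*(i) implies (ii).* Take $x=y$ in (1), with $L'$ having positive gain at both $\mathbf p$ and $\mathbf p'$. Then $LU(\mathbf p')=\lambda LU(\mathbf p)$ for some $\lambda>0$ and all $L$ based at $p_x$. By Lemma EC.1, $U(\cdot,\mathbf p'_{-x})-\lambda U(\cdot,\mathbf p_{-x})$ is affine.

Put $h_x=U(\cdot,\boldsymbol\pi_{-x})$. Changing one coordinate at a time gives, for every experiment $L$ on $x$,
$$LU(\mathbf p)=(Lh_x)\,G_x(\mathbf p_{-x}),\qquad G_x>0,\qquad G_x(\boldsymbol\pi_{-x})=1.$$

Consider the factor by which $G_x$ changes when coordinate $z$ moves from $\pi_z$ to $p_z$. By (1), this factor is the same for all $x\ne z$. For each such $x$ it does not involve $p_x$. It is therefore a function $g_z(p_z)$ of $p_z$ alone, and $G_x=\prod_{z\ne x}g_z$.

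Now let $L$ and $L'$ act on distinct alternatives $x$ and $y$. Since $L'LU=LL'U$,
$$(Lh_x)(L'g_y)=(Lg_x)(L'h_y).$$
Fix $L'$ with $L'h_y>0$ and put $\gamma=L'g_y/L'h_y$. Then $Lg_x=\gamma Lh_x$ for all $x\ne y$ and all $L$. Fixing instead an $L$ with $Lh_x>0$ gives the same identity for $y$.

*(ii) implies (iii).* If $\gamma=0$, each $g_x$ is affine, and every experiment annihilates $U-\sum_xh_x\prod_{y\ne x}g_y$. If $\gamma\ne0$, every experiment annihilates $U-\gamma^{-1}\prod_xg_x$. In each case the difference is multi-affine.

*(iii) implies (i).* A weighted additive value satisfies (2) with $\gamma=0$. A multiplicative value satisfies (2) with $h_x=g_x/\gamma$. Under (2), passing from $\mathbf p$ to $\mathbf p'$ multiplies both gains in (1) by $g_z(p_z')/g_z(p_z)$. ∎

## EC.3. Proof of Proposition 3

We adapt the interchange argument of Gittins and Jones (1974); compare Nash (1980).

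A *block* samples one alternative until a stopping time $\tau\ge1$. Let $H$ and $W$ be its numerator and denominator in (3). By (2) and telescoping,
$$\mathbb E\,\alpha^\tau g(s_\tau)=g(s_0)-(1-\alpha)W+\alpha\gamma H.\tag{EC.2}$$

Consider the discounted stopping problem with rewards $r-\lambda g$. The value of continuing from a node has the sign of its index minus $\lambda$. Hence, from a node of index $\lambda$, the supremum in (3) is attained by continuing until a leaf or a node of index below $\lambda$ is reached.

We use induction on the total remaining depth. Let $x$ have the largest index $\lambda$, and let $y\ne x$ be unexhausted. Sample $y$ once, and continue with $y$ while its index is at least $\lambda$. Then run the optimal block of $x$, and then act optimally. Every decision in the two blocks after the first follows the index rule, so by induction this policy earns $Q_y$.

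Exchanging the blocks does not change the joint law of their total length and the final state. Let $G$ be the product of the remaining factors $g$. With $y$ first, the blocks earn
$$G\big[H_yg_x+\big(g_y-(1-\alpha)W_y+\alpha\gamma H_y\big)H_x\big]$$
by (EC.2), and symmetrically with $x$ first. Subtracting,
$$Q_x-Q_y\ge G(1-\alpha)(H_xW_y-H_yW_x)\ge0,$$
because $H_x/W_x=\lambda\ge H_y/W_y$. ∎

## EC.4. Proof of Proposition 4

### EC.4.1. Preparatory Material

**Lemma EC.2.** *Let $t_1,\dots,t_n$ be distinct interior points of an interval $I$. There are $\kappa>0$ and finitely supported distributions $\mu^0$ and $\mu^\sigma$, $\sigma\in\{-1,1\}^n$, on $I$, all with the same mean, such that for each $m$,*
$$\int(s-t_m)^+d\mu^0>0,\qquad\int(s-t_m)^+\,d(\mu^\sigma-\mu^0)=\kappa\sigma_m.$$

*Proof.* Choose $\eta>0$ so that the intervals $[t_m-\eta,t_m+\eta]$ are disjoint and lie in $I$. Let $\mu^0$ be uniform on their $3n$ endpoints and midpoints. Obtain $\mu^\sigma$ by adding masses $\sigma_m(1,-2,1)/(6n)$ at $(t_m-\eta,t_m,t_m+\eta)$. The function $(s-t_m)^+$ is affine on all of these intervals but the $m$th, so $\kappa=\eta/(6n)$ works. ∎

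The next identity is a version of a recursion of Berry (1972). Write $\mathbf s^x$ for the random state after sampling $x$.

**Lemma EC.3.** *Without costs and with a geometric horizon, if $x\ne z$ are unexhausted, then*
$$Q_x-Q_z=(1-\alpha)(R_x-R_z)+\alpha\,\mathbb E\Delta_z(\mathbf s^x)-\alpha\,\mathbb E\Delta_x(\mathbf s^z).$$

*Proof.* We have
$$Q_x=R_x+\alpha\,\mathbb E\big[\Delta_z(\mathbf s^x)+R_z(\mathbf s^x)\big]+\alpha^2\,\mathbb EV(\mathbf s^{xz}).$$
Subtract the same expression with $x$ and $z$ exchanged. The states $\mathbf s^{xz}$ and $\mathbf s^{zx}$ have the same law, and $R_x+\mathbb ER_z(\mathbf s^x)=R_z+\mathbb ER_x(\mathbf s^z)$. ∎

### EC.4.2. Main Proof

Take a violation of (1). After mixing in small amounts of experiments with positive gain, we may assume that all four gains are positive. Then the ratios
$$\beta=\frac{LU(\mathbf p')}{LU(\mathbf p)},\qquad\beta'=\frac{L'U(\mathbf p')}{L'U(\mathbf p)}$$
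differ. Fix a nondegenerate compact interval $I$ strictly between them, choose $t_1,\dots,t_n$ in its interior, and apply Lemma EC.2.

To *scale* an experiment is to run it with some probability and otherwise leave the belief unchanged. This multiplies all of its gains by that probability.

*The simulator for $z$.* By (EC.1) and mixing, there is an experiment based at $p_z$ that has $p_z'$ as an outcome and has positive gain at $\mathbf p$. The first step of $z$ is this experiment, scaled to have gain $\varepsilon$ at $\mathbf p$. It reaches the outcome $p_z'$ with a probability $\delta$ proportional to $\varepsilon$.

At that outcome, a *type* $s\sim\mu$ is also revealed, and one more experiment is available. This is a fixed experiment based at $p_z'$, scaled to have gain $\varepsilon s$ at $\mathbf p'$. All other outcomes are leaves. We will choose environments so that $\mu=\mu^\sigma$ realizes the set $\{m:\sigma_m=1\}$.

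**Case 1: $x=y$.** Label the experiments so that $\beta'<\beta$. The root of $x$ is called node 0.

- At node 0, with a probability of order $\varepsilon$, run $L$ and end. This probability makes the gain $\varepsilon\lambda$ at $\mathbf p$.
- With a further probability $\rho$, move to node 1 with the belief unchanged. Otherwise end with the belief unchanged.
- Node 1 offers $L'$, scaled to have gain $\varepsilon t$ at $\mathbf p'$, where $t\in I$.

Let $D(i,j)$ be $(Q_x-Q_z)/[\varepsilon(1-\alpha)]$ when $x$ is at node $i$ and $z$ is at its root ($j=0$) or at type $j=s$. When only one alternative remains, its $\Delta$ is zero. Lemma EC.3 gives
$$\begin{aligned}
D(1,s)&=t-s,\\
D(0,s)&=\lambda\beta-s+\alpha\rho(t-s)^+,\\
D(1,0)&=t/\beta'-1-\alpha\delta\int(s-t)^+d\mu.
\end{aligned}$$
For $\lambda$ near 1 and small $\varepsilon$, the last two quantities are positive. A further application of the lemma then gives
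$$D(0,0)=\lambda-1+\alpha\rho\Big[t/\beta'-1-\alpha\delta\int(s-t)^+d\mu\Big].$$

In environment $m$, take $t=t_m$ and choose $\lambda$ to make this vanish at $\mu^0$. This $\lambda$ is near 1 if $\rho$ is small. At $\mu^\sigma$ we obtain $D(0,0)=-\alpha^2\rho\delta\kappa\sigma_m$, as required.

**Case 2: $x\ne y$.** Label the experiments so that $\beta<\beta'$. Alternative $x$ has the single experiment $L$, scaled to have gain $\varepsilon\lambda$ at $\mathbf p$. Alternative $y$ has the single experiment $L'$, scaled to have gain $\varepsilon t$ at $\mathbf p'$. In environment $m$ we take $t=t_m$ and $\lambda$ near 1.

Every gain is $O(\varepsilon)$, and every step changes beliefs with probability $O(\varepsilon)$. Up to errors $O(\varepsilon^2)$, values are therefore those of scheduling fixed rewards, for which decreasing order is optimal.

At the root, the rewards of $x,y,z$ are $\varepsilon\lambda$, $\varepsilon t/\beta'$ and $\varepsilon$. Since $t/\beta'<1$, sampling $y$ is suboptimal, and
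$$Q_z-Q_x=(1-\alpha)\varepsilon(1-\lambda)+O(\varepsilon^2).$$
By continuity, some $\lambda=1+O(\varepsilon)$ gives $Q_z=Q_x$ at $\mu^0$. Fix it. We now use Lemma EC.3 to find the effect of replacing $\mu^0$ by $\mu^\sigma$.

First consider $\Delta_z(\mathbf s^x)$. If the belief on $x$ is unchanged, then $z$ is optimal for every $\mu$, and $\Delta_z=0$. The other outcomes have probability $O(\varepsilon)$. At those states, changing $\mu$ changes $V$ and $Q_z$ by $O(\delta\varepsilon)$, because $\mu$ enters the dynamic program only through a transition of probability $\delta$ to states of value $O(\varepsilon)$. The total effect is $O(\delta\varepsilon^2)$.

Next consider $\Delta_x(\mathbf s^z)$. Its values at the leaves of $z$ do not involve $\mu$. At type $s$, the three rewards are $\varepsilon\lambda\beta$, $\varepsilon t$ and $\varepsilon s$, and the first is the smallest. Hence
$$\Delta_x=\varepsilon(1-\alpha)\big[t+\alpha s+(1-\alpha)(s-t)^+-(1+\alpha)\lambda\beta\big]+O(\varepsilon^2).$$
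Since $\mu^\sigma$ and $\mu^0$ have the same mean, at $\mu^\sigma$ we have
$$Q_z-Q_x=\alpha(1-\alpha)^2\delta\varepsilon\kappa\sigma_m+O(\delta\varepsilon^2).$$
For small $\varepsilon$ this has sign $\sigma_m$ for all $m$ and $\sigma$. ∎

## EC.5. Proof of Proposition 5

*Reduction to a bandit.* Take two alternatives $y,z$ and two finite trees with nonnegative rewards at their internal nodes. We turn them into simulators as follows. At a node with reward $r$, run a fixed experiment with the probability that makes the gain $\varepsilon r$ at $\boldsymbol\pi$, and end if it is run. Otherwise move as in the given tree, with the belief unchanged.

The resulting $Q$-values are $\varepsilon$ times those of the two-armed bandit with weights $w_n$, up to $O(\varepsilon^2)$. It therefore suffices to realize all strict sign patterns in that bandit.

Put $f_n=w_n-w_{n+1}$.

*We may assume that $f_1>0$.* The weights $\tilde w_n=2^{-(n-1)}w_n$ are not geometric, and satisfy $\tilde w_1>\tilde w_2>0$. Suppose that we have a construction for $\tilde w$ in which each arm has a deterministic number of steps, as ours will.

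Modify it so that each step, with probability $1/2$, diverts its arm to a chain of $J$ steps of reward $B$. Here $B$ exceeds all other rewards. Under the weights $w$, the optimal value after a first diversion at time $n$ tends to $B\sum_{i>n}w_i$ as $J\to\infty$. The law of the first diversion time does not depend on the policy, and step $n$ is reached without diversion with probability $2^{-(n-1)}$. So $Q_z-Q_y$ converges to its value under $\tilde w$, and strict signs persist for large $J$.

*The construction.* There is $l\ge2$ with $f_l>0$ such that $(f_2,\dots,f_{l+1})$ is not a multiple of $(f_1,\dots,f_l)$. Indeed, some $l\ge2$ has $f_l>0$. If proportionality held for every such $l$, the ratio would be $f_2/f_1>0$, and by induction $T$ would be geometric.

Arm $y$ has deterministic rewards $0<r_1<\dots<r_{l-1}<1<r_l$. Arm $z$ has two steps. The first pays 1 and reveals the second reward $s$. With probability $\delta$ we draw $s$ from $\mu$, and otherwise $s=0$. Put
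$$A(\mathbf r)=\sum_{i\le l}f_i(r_i-1),\qquad F=\sum_{i\le l}f_{i+1}>0,\qquad t(\mathbf r)=\frac1F\sum_{i\le l}f_{i+1}r_i.$$
Choose $\mathbf r^0$ with $A(\mathbf r^0)=0$. Let $\mu$ be supported on a compact positive interval $I$ around $t(\mathbf r^0)$.

When $\delta=0$, postponing $z$ until after $j$ steps of $y$ changes the value by $\sum_{i\le j}f_i(r_i-1)$. At $\mathbf r^0$, this is zero for $j=l$ and negative for $0<j<l$. So for $\mathbf r$ near $\mathbf r^0$ and small $\delta$, a policy that starts with $y$ should finish $y$ first.

A policy that starts with $z$ must choose where to insert $s$. Consequently,
$$Q_z-Q_y=-A(\mathbf r)+\delta\int\max_{0\le j\le l}\sum_{j<i\le l}f_{i+1}(s-r_i)\,d\mu(s).$$
Since the $r_i$ increase, the maximum is attained at $j=0$ or $j=l$. It equals $F\,(s-t(\mathbf r))^+$.

By the choice of $l$, the affine map $(A,t)$ has rank two. Choose distinct $t_m$ near $t(\mathbf r^0)$ and apply Lemma EC.2. For small $\delta$, there are $\mathbf r^m$ near $\mathbf r^0$ with
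$$t(\mathbf r^m)=t_m,\qquad A(\mathbf r^m)=\delta F\int(s-t_m)^+d\mu^0.$$
In environment $\mathbf r^m$, the distribution $\mu^\sigma$ gives $Q_z-Q_y=\delta F\kappa\sigma_m$. ∎

## EC.6. Proof of Theorem 2

First note that $U$ is additive exactly when no experiment's gain depends on the other alternatives' beliefs. Indeed, under that condition every experiment annihilates $U-\sum_xU(p_x,\boldsymbol\pi_{-x})$. The converse is immediate.

*Additive values.* Each net reward depends only on the sampled alternative. For $\alpha<1$, the theorem of Gittins and Jones applies, with stopping represented by an arm of constant reward zero. For $\alpha=1$, the problem separates into single-alternative stopping problems, as in Theorem 1 of Xie and Frazier. In both cases (3) is an index, with $g_x=1$ and $r_x$ reduced by $c_x$.

*Other values.* There are an experiment $L$ on some $y$, and beliefs $\mathbf p,\mathbf p'$ differing only at some $z\ne y$, with $LU(\mathbf p)<LU(\mathbf p')$. Fix a nondegenerate compact interval $I$ strictly between these numbers, and apply Lemma EC.2.

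Along the line through $p_z$ and $p_z'$, the gain of $L$ is a difference of convex functions on an open interval, and so is continuous. Thus each $s\in I$ is the gain at some belief $q(s)$ between $p_z$ and $p_z'$. Write $p_z=\rho q(s)+(1-\rho)\bar q(s)$. For a small fixed $\rho$, the gain of $L$ at every $\bar q(s)$ is below $\min I$.

Give $z$ one step. With probability $\delta$, it draws $s\sim\mu$ and performs this split. Otherwise it leaves the belief unchanged. Its cost is its gain at $\mathbf p$ plus $\delta\eta$.

In environment $m$, alternative $y$ has one step, which runs $L$ with probability $\lambda_m$ and costs $\lambda_mt_m$. Choose $\eta>0$ small and $\lambda_m\in(0,1]$ so that
$$\alpha\rho\lambda_m\int(s-t_m)^+d\mu^0=\eta.$$
After $z$, it pays to sample $y$ only at outcomes $q(s)$ with $s>t_m$. At $\mu^\sigma$, therefore,
$$Q_z=-\delta\eta+\alpha\delta\rho\lambda_m\int(s-t_m)^+d\mu^\sigma=\alpha\delta\rho\lambda_m\kappa\sigma_m.$$

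If $y$ is sampled first, the net gain of $z$ remains negative unless $L$ is run, and is then $O(\delta)$. Hence
$$Q_y\le\lambda_m\big[LU(\mathbf p)-t_m+O(\delta)\big]<0$$
for small $\delta$. Stopping earns zero. So $z$ is uniquely optimal when $\sigma_m=1$, and suboptimal otherwise. ∎

## EC.7. Proof of Theorem 3

A weighted sum of additive values is additive. The problem then separates as in EC.6, and backward induction on each tree solves it in polynomial time.

For any library, depth-first backward induction uses polynomial space. Its depth is polynomial, and all values have a common denominator with polynomially many bits.

It remains to prove hardness when $\Gamma$ has a non-additive member $U_0$. We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer 1973).

### EC.7.1. Preparatory Material

In an *option problem*, there are independent, finite-valued, mean-zero variables $\xi_1,\dots,\xi_N\in[-1,2]$. They may be revealed adaptively at positive costs. Let $\hat\xi_i=\xi_i$ if it has been revealed, and $\hat\xi_i=0$ otherwise. On stopping we receive
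$$\sum_e\Big(\sum_iw_{ei}\hat\xi_i-t_e\Big)^+,\qquad w_{ei}>0,\quad t_e>0.$$
All data are rational.

**Lemma EC.4.** *An option problem can be converted in polynomial time into an instance of SAMPLE($\Gamma$) with the same optimal value and with simulators of depth at most one.*

*Proof.* By EC.6, $U_0$ has two arguments $y\ne z$ and an experiment $L$ on $y$ whose gain is nonconstant in $p_z$, for some fixed beliefs in the remaining arguments. By continuity, these beliefs and $L$ may be taken rational. Fill the remaining arguments with alternatives that cannot be sampled.

For each belief $p$ at a node of $L$, the function $U_0(p,\cdot)$ is a maximum of finitely many rational affine functions. On some full-dimensional polytope, all of these functions are affine and the gain of $L$ is nonconstant. Inside it, choose a rational segment $q(\xi)$, affine in $\xi\in[-1,2]$, on which the gain is $a_0+a_1\xi$ with $a_1>0$. Gains are nonnegative, so $a_0>0$.

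Create the following instance.

- For each $i$, alternative $z_i$ has prior $q(0)$ and one step, with outcome $q(\xi_i)$ and the cost of revealing $\xi_i$.
- For each $e$, alternative $y_e$ has the experiment $L$ and cost $t_e+(a_0/a_1)\sum_iw_{ei}$.
- For each pair $(e,i)$, a term applies $U_0$ to $(y_e,z_i)$ with weight $w_{ei}/a_1$.

In every state, $z_i$ has gain zero and $y_e$ has net gain $\sum_iw_{ei}\hat\xi_i-t_e$. The latter expression is a martingale under every policy. By optional stopping, the expected contribution of $y_e$ is at most the expected positive part of its final value. This bound is attained by leaving the $y_e$ to the end. Their outcomes are independent of the $\xi_i$, so observing them serves only as randomization. ∎

In a *stopping problem*, $N$ fair bits are revealed in a fixed order at costs $\hat c_i\ge0$. We may quit at any time and receive nothing. After the last bit we receive
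$$\Phi(b)=\sum_e\lambda_e\prod_{i\in e}b_i,\qquad\lambda_e>0,$$
where the monomials are listed explicitly.

**Lemma EC.5.** *From a quantified Boolean formula one can compute, in polynomial time, a stopping problem and a rational $\omega>0$. Its value is $\omega$ if the formula is true, and 0 otherwise.*

*Proof.* **Step 1: an arithmetic form of the formula.** We construct $n$ bits, each marked *sum* or *and*, and $M\ge1$ constraints on at most three bits each. Let $F_n$ be the indicator that all constraints hold, and define
$$F_{i-1}=\begin{cases}F_i(\cdot,0)+F_i(\cdot,1)&\text{if bit $i$ is a sum bit},\\ \big(F_i(\cdot,0)+F_i(\cdot,1)-1\big)^+&\text{if bit $i$ is an and bit}.\end{cases}$$
Every $F_i$ will take values in $\{0,1\}$, and $F_0$ will be the truth value of the formula.

We use the standard device of claims and challenges. Each quantified variable has one round. Two sum bits claim the truth values obtained by setting the variable to 0 and to 1. An and bit then sets the variable, and so selects one of the two claims. A circuit checks the following conditions:

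- In each round, the two claims, combined according to the quantifier, equal the previously selected claim. In the first round they must combine to 1.
- The last selected claim equals the value of the quantifier-free formula.

The gate values of this circuit are appended as sum bits. The constraints say that each gate is correct and that the output is 1.

The correct gate values are unique, so summing over them gives the indicator that the circuit accepts. Now argue backward. After each round, $F$ is the indicator that the checks so far hold and the selected claim is correct. Indeed, the and bit requires both claims of its round to be correct. Exactly one pair of claims is correct, and it passes the round's check precisely when the previously selected claim is correct. This proves the stated properties.

**Step 2: positive coefficients.** Use pairs of bits $(b_i,b_i')$ for $i=1,\dots,n+1$, followed by one dummy bit. Call a pair *balanced* if $b_i+b_i'=1$.

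Let $P$ count the constraints satisfied by $b_1,\dots,b_n$. Put $Z=(b_{n+1}-b'_{n+1})P$, a multilinear polynomial of degree at most four with no constant term. Let $E$ be the sum of all multilinear monomials of degrees one to four in the paired bits, multiplied by an integer that exceeds every coefficient of $Z$ in absolute value. Then $E$ depends only on the number of ones. Let $E^*$ be its value when all pairs are balanced.

With $B=\max E+2M$ and $v_i=100^{\,n+2-i}B$, set
$$\Phi=Z+E+\sum_iv_i(b_i+b_i').$$
All its coefficients are positive.

The dummy bit costs $C=E^*+\sum_iv_i+M-1$. The second bit of each pair is free. The first bit of pair $i$ has a cost $c_i\in[0,v_i]$, which we define by backward induction. Note that
$$\Big|\Phi-C-\sum_iv_i(b_i+b_i'-1)\Big|\le B,\qquad B+\sum_{j>i}v_j<\frac{v_i}{99}.$$

Suppose that the pairs before $i$ are balanced.

- If pair $i$ is $(0,0)$, then $\Phi<C$ whatever follows. The continuation value is 0.
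- If pair $i$ is $(1,1)$, then $\Phi-C>\sum_{j>i}c_j$ whatever follows. It is optimal never to quit, and the continuation value is
$$S_i=\mathbb E[\Phi-C\mid\text{bits so far}]-\sum_{j>i}c_j\in(0,2v_i].$$

The number $S_i$ does not depend on which balanced pairs came before. This is because $Z$ has conditional mean zero and $E$ depends only on the number of ones. It is computable in polynomial time, as the mean of an explicit polynomial.

Put $c_i=S_i/4+4^{-(n+2-i)}$ if $i$ is an and bit. Put $c_i=S_i/4$ if $i$ is a sum bit or $i=n+1$. In both cases $c_i\in[0,v_i]$.

If all pairs are balanced, the value before the dummy bit is $(Z-M+1)^+=b_{n+1}F_n$. Let $V_i$ be the value after $i$ balanced pairs. Then
$$V_{i-1}=\Big(\tfrac14\big[S_i+V_i(\cdot,0)+V_i(\cdot,1)\big]-c_i\Big)^+.$$
By induction, $V_i=4^{-(n+1-i)}F_i$ for $i\le n$. Take $\omega=4^{-(n+1)}$. ∎

### EC.7.2. Main Proof

Start from Lemma EC.5. Raise each zero cost to $\omega/[8(n+1)]$, which lowers the value by at most $\omega/8$. Then prepend a dummy bit of cost $\omega/2$. The new problem has $N$ bits and positive costs $\hat c_i$. Its value is positive exactly when the formula is true. This remains so if the terminal reward is increased by at most $\omega/8$.

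Choose a rational $\zeta\in(0,1/(2N)]$ with $2\zeta N\max\Phi\le\omega/8$. Choose a rational $\delta\in(0,1/4]$ with $2\delta\max\Phi<\min_i\hat c_i$.

With probability $\delta$, let $\xi_i=1+\zeta b_i$ for a fair bit $b_i$, and call this a *success*. Otherwise let $\xi_i$ take the value in $[-1,0)$ that makes its mean zero. Revealing $\xi_i$ costs $\delta^{N-i+1}\hat c_i$. For each monomial $e$ of $\Phi$, include the option
$$2\lambda_e\Big(\frac12+\sum_{i=1}^N(\hat\xi_i-1)+\frac1\zeta\sum_{i\in e}(\hat\xi_i-1-\zeta)\Big)^+.$$
Its weights and its threshold are positive.

If any variable is unrevealed or unsuccessful, the expression in parentheses is at most $-\frac12+N\zeta\le0$. If all succeed, it equals
$$\tfrac12+\zeta\sum_ib_i-\#\{i\in e:b_i=0\}.$$
The options then pay $(1+2\zeta\sum_ib_i)\Phi(b)$ in total. This exceeds $\Phi(b)$ by at most $\omega/8$, and is at most $2\max\Phi$.

After a failure it is optimal to stop. Suppose that exactly $\xi_1,\dots,\xi_{i-1}$ have been revealed, all successfully. Under any policy the expected terminal reward is at most $2\delta^{N-i+1}\max\Phi$. Revealing some $\xi_j$ with $j>i$ costs at least $\delta^{N-i}\min_j\hat c_j$, which is larger. So an optimal policy either stops or reveals $\xi_i$.

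Backward induction now shows that the value of the option problem is $\delta^N$ times the value of the stopping problem with the slightly increased reward. It is therefore positive exactly when the formula is true. All numbers can be chosen with polynomially many bits, and Lemma EC.4 completes the reduction. ∎

## EC.8. Proofs of Corollaries 1–3

*Corollary 1.* By independence and the monotonicity of $\ell$, it is optimal to put each alternative on its more probable side. The errors are then independent, with probabilities $e_x=1-h(P_x)$ ranging over $(0,1/2]$. For an experiment $L$ on $x$,
$$LU=(-Le_x)\,G(\mathbf e_{-x}),\qquad G=\mathbb E[\ell(J+1)-\ell(J)]>0,$$
where $J$ counts the errors among the other alternatives. So Assumption 1 holds.

The polynomial $G$ is symmetric and multi-affine. If (2) holds, $G$ is a product of functions of single variables. These are affine, and by symmetry they are proportional to one another. Hence
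$$G=\prod_{y\ne x}\big(a(1-e_y)+be_y\big),$$
with factors that are positive on $(0,1/2]$. Evaluating this polynomial identity at 0–1 vectors gives the stated increments. Positivity of the factors and monotonicity of $\ell$ give $a,b\ge0$.

Conversely, those increments give this product, and hence (1). The claims now follow from Proposition 2 and Theorem 1. ∎

*Corollary 2.* Here $U=\prod_xh(P_x)$, so (2) holds with $\gamma=1$. The proof in EC.3 needs bounded depth, but not finitely many outcomes. It therefore applies when each alternative is limited to $n$ further samples.

Since $1/2\le h\le1$, this limit changes the current indices and $Q$-values by $O(\alpha^n)$. Some alternative has the largest truncated index for infinitely many $n$. In the limit, it maximizes both the index and $Q$. Rewards are bounded and discounted, so choosing such an alternative in every state is optimal. ∎

*Corollary 3.* The mean of $p_x$ takes every real value on $\mathcal P_x$. As a function of this mean, $U$ has a single kink, at the largest of the other means. So Assumption 1 holds. The kink moves with the other beliefs. Under (2), however, all these functions would be positive multiples of one another up to affine terms. Thus (2) fails, and in particular $U$ is not additive. Apply Theorems 1 and 2. ∎

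## EC.9. Remark 1

Every simulator is a limit of i.i.d. sampling models with a nuisance parameter. We use the secret sharing scheme of Shamir (1979).

Include the entire path through the tree in the unknown parameter. Encode its $j$th step as the constant term of an otherwise uniformly random polynomial of degree at most $j-1$ over a large finite field, and include these polynomials too. A sample consists of a uniform nonzero field element and the values of all the polynomials there.

Given the parameter, the samples are i.i.d. Samples at $j$ distinct points reveal the first $j$ steps and nothing further about the path or $\theta_x$. For any fixed number of samples, the probability of a repeated point tends to zero as the field grows. For trees of depth one, as in the hardness part of Theorem 3, the representation is exact.
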